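# Teleportation Changes the Exponent of Attention Training: Symmetry, Positional Encoding, and Feature Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Symmetry teleportation replaces the weights of a network by functionally equivalent weights with a larger gradient. For attention, a recent algorithm does this cheaply by comparing a few random query–key symmetries near the identity. We prove that this rule can outperform every learning-rate schedule by an arbitrarily large power of the dimension. We study one softmax attention layer of fixed size on $d$-dimensional Gaussian tokens. Its query and key matrices are trained by one-pass SGD on the squared loss under an orthonormality constraint. The label depends on a hidden subspace and has information exponent $k\ge3$. With any adaptive learning rate and any bounded teleportation chosen before the current batch is seen, correlating with that subspace takes $d^{k-1-o(1)}$ steps. If the sampled candidates are instead compared on the current batch at every step, $O(d\log^3d)$ steps suffice. This requires a generic output bias, a large constant batch size, a small constant radius and logit scale, and a moment condition at the frequencies of the positional encoding. Under rotary encoding with head dimension at least the sequence length, every nonconstant polynomial label satisfies the condition.

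## 1 Introduction

A teleportation leaves the network function unchanged and preconditions the next gradient step. Near the identity, the preconditioner is close to the identity too. One might therefore expect a speedup by at most a constant factor. We show that for stochastic training of attention this expectation is false.

**Teleportation.** Armenta et al. (2023) and Zhao et al. (2022) proposed moving along symmetry orbits during training. Gong et al. (2026) use the resulting preconditioners to design matrix optimizers. The analyses of Zhao et al. (2022; 2024) and Mishkin et al. (2024) concern exact maximizers of the gradient norm. Their faster rates require access to a whole level set of the loss, which is far larger than an orbit of attention symmetries. Anonymous (n.d.), the starting point of this paper, instead samples a few symmetries near the identity and keeps the best if a majority increase the gradient norm. That work reports speedups for Transformers but proves no guarantee for the algorithm.

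**Attention and Positional Encoding.** Without positional encoding, the query–key symmetry group of a head is $\mathrm{GL}(d_h)$ (Tran et al., 2025). Rotary encoding (RoPE; Su et al., 2024) reduces it to one complex scalar per rotary plane (Anonymous, n.d.; Tran et al., 2026). We treat both cases.

**Feature Learning.** Online SGD needs about $d^{k-1}$ steps to find a hidden direction of information exponent $k\ge 3$ (Ben Arous et al., 2021; see also Barzilai & Shamir, 2026). Arnaboldi et al. (2025) extend this theory to sequences and tied attention, and show that additive positional encodings can lower the exponent.

Nonlinear functions of the label can also lower it (Chen & Meka, 2020; Damian et al., 2024). They arise from batch reuse (Dandi et al., 2024; Lee et al., 2024; Arnaboldi et al., 2024), from other losses (Joshi et al., 2024), and from alternating layer updates (Tsiolis et al., 2025). We borrow this principle, and near-linear sample bounds are already known for those methods. What is new is that an arbitrarily small *function-preserving* move produces the effect, using one gradient per batch. The query–key pairing also removes the sign assumption needed in, for example, Tsiolis et al. (2025).

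**Contributions.** To our knowledge, this is the first separation by powers of the dimension between an implementable teleportation rule and all learning-rate schedules.

1. Section 2 specifies the attention layer, the Gaussian data, and the constrained optimizer to which all results refer.
2. Section 3 identifies the signal that teleportation creates and how it depends on the positional encoding.
3. Section 4 proves the $O(d\log^3d)$ upper bound, for suitable constant hyperparameters, and the $d^{k-1-o(1)}$ lower bound. The lower bound covers exact maximization of the population gradient norm over a bounded set of symmetries.

A table of notation and the longer proofs are in the Appendix.

## 2 Attention, Hidden Subspaces, and Teleportation

We write $|\cdot|$ for the Frobenius norm and $\|\cdot\|$ for the operator norm. The token dimension $d$ tends to infinity, and all other sizes are fixed.

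### 2.1 The Data

The rows of $X\in\mathbb R^{L\times d}$ are independent standard Gaussian tokens. Let $w\in\mathbb R^{d\times s}$ have orthonormal columns, and let $z=Xw$ have rows $z_1,\dots,z_L\in\mathbb R^s$. The conditional law of the label $y\in\mathbb R$ given $X$ depends only on $z$ and does not vary with $d$. We call this law the *target*. We assume that $\mathbb E[|y|^q\mid z]$ is polynomially bounded in $z$ for every $q$.

**Definition 2.1** (Information exponent). For nonconstant $\mathbb E[y\mid z]$, the *information exponent* $k$ is the least positive degree in its Hermite expansion.

### 2.2 The Case of Multihead Attention

There are $h$ heads of even dimension $d_h$. Put $n=hd_h$ and $p=2n$, and collect all query and key matrices in $W=[W^Q,W^K]\in\mathbb R^{d\times p}$. Row $i$ of $Z=XW$ consists of a query $\mathbf q_i\in\mathbb R^n$ and a key $\mathbf k_i\in\mathbb R^n$.

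The coordinates of each head are split into $d_h/2$ planes. Under RoPE, $R\in\mathbb R^{n\times n}$ rotates these planes by fixed distinct angles $\varphi_1,\dots,\varphi_{d_h/2}\in(0,\pi)$. The standard choice has $\varphi_1=1$. Without positional encoding, $R=I$.

Let $\langle\cdot,\cdot\rangle_e$ be the inner product over the coordinates of head $e$. With bias $b$ and logit scale $\beta>0$, the model is $f(X;W)=b+F(XW)$, where

$$F(Z)=\frac1{L+1}-\frac1{hL}\sum_{e=1}^h\sum_{i=1}^L\Big(1+\sum_{j=1}^L\exp\big(\beta\langle \mathbf q_i,R^{i-j}\mathbf k_j\rangle_e\big)\Big)^{-1}.\tag{1}$$

Up to a constant, this is mean-pooled softmax attention with a sink token. The sink has key $0$ and value $0$, and all other tokens have value $1$. Only $W$ is trained. On a batch of size $B$ the loss is

$$\mathcal L(W)=\frac\kappa2\sum_{a=1}^Br_a^2,\qquad r_a=f(X_a;W)-y_a,\qquad \kappa=\frac{h(L+1)^2}{\beta}.$$

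The factor $\kappa$ only rescales the learning rate.

### 2.3 The Algorithm

**Optimizer.** We use the matrix version of spherical SGD. If $\Pi_W$ projects onto the column span of $W$, then

$$\mathrm{Opt}_\eta(W)=\widetilde W(\widetilde W^\top\widetilde W)^{-1/2},\qquad \widetilde W=W-\eta(I-\Pi_W)\nabla\mathcal L(W).$$

The initial point $W_0$ is uniform among matrices with orthonormal columns. Progress is measured by the *overlap* $m_t=W_t^\top w$, which starts at order $d^{-1/2}$.

**Symmetries.** Let $\mathfrak p$ be the space of diagonal $n\times n$ matrices that are constant on each plane. If $R=I$, we also allow the space of all diagonal matrices, or of all symmetric matrices that are block diagonal over heads. For $\xi\in\mathfrak p$ put

$$D_\xi=\mathrm{diag}(e^{-\xi/2},e^{\xi/2}).$$

Since $\xi$ commutes with $R$ and respects the heads, $f(\cdot\,;WD_\xi)=f(\cdot\,;W)$.

**Sampled teleportation.** Fix a radius $\alpha>0$ and an integer $M\ge1$. Step $t$ is as follows.

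1. Draw a fresh batch. Draw $\xi_1,\dots,\xi_M$ independently and uniformly from $\{\xi\in\mathfrak p:|\xi|<\alpha\}$.
2. If more than $M/2$ candidates satisfy $|\nabla\mathcal L(W_tD_{\xi_i})|>|\nabla\mathcal L(W_t)|$, let $D_t$ be the one with the largest gradient norm. Otherwise let $D_t=I$.
3. Set $W_{t+1}=\mathrm{Opt}_\eta(W_tD_t)$.

This is Algorithm 1 of Anonymous (n.d.), run at every step with this optimizer and sampling law. Their implementation samples diagonal entries from an interval instead.

## 3 On the Effect of Positional Encoding on the Teleportation Signal

### 3.1 Visible Targets

Define the symmetric $sn\times sn$ matrix

$$\mathcal C(z)=\frac1L\sum_{i,j=1}^Lz_iz_j^\top\otimes R^{i-j}-I.\tag{2}$$

It has mean zero. For $s=1$, it acts on a plane of angle $\varphi$ as the scalar $L^{-1}|\sum_je^{\mathrm ij\varphi}z_j|^2-1$. This is the centered power spectrum of the hidden sequence at frequency $\varphi$.

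**Definition 3.1** (Visibility). A target is *visible* if $\mathbb E[y^l\mathcal C(z)]\ne0$ for some integer $l\ge1$.

For example, take $s=1$ and $y=z_1z_2\cdots z_L$. Then $k=L$ and $\mathbb E[y^2\mathcal C]=2I$, so this target is visible with or without RoPE.

**Proposition 3.2.** *Let $y$ be a nonconstant polynomial $g(z)$ plus independent noise with all moments finite. Under RoPE, the target is visible if either*

1. *$d_h\ge L$, or*
2. *$\varphi_1=1$ and $g$ has rational coefficients.*

*Proof.* If $l$ is least with $\mathbb E[g^l\mathcal C]\ne0$, then $\mathbb E[y^l\mathcal C]=\mathbb E[g^l\mathcal C]$. We may therefore ignore the noise.

We use a tail argument in the spirit of Chen & Meka (2020) and Lee et al. (2024). For a positive definite quadratic form $Q$,

$$\mathbb E[g^{2l}(Q-\mathbb EQ)]>0\quad\text{for all large }l.\tag{3}$$

Indeed, $|g|$ has a finite maximum on $\{Q\le\mathbb EQ+1\}$, and it exceeds that maximum by $1$ on a set of positive measure.

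In case 1, the form $\operatorname{tr}\mathcal C+sn=(2h/L)\sum_\varphi|\sum_je^{\mathrm ij\varphi}z_j|^2$ is positive definite, because the $d_h\ge L$ nodes $e^{\pm\mathrm i\varphi}$ are distinct. Now apply (3).

In case 2, the trace of $\mathbb E[g^{2l}\mathcal C]$ over the first plane equals $\sum_{j=0}^{L-1}c_j\cos j$ with rational $c_j$. By (3), $c_0=2\mathbb E[g^{2l}(|z|^2/L-s)]>0$ for large $l$. The sum is nonzero because $e^{\mathrm i}$ is transcendental (Lindemann). □

The positional encoding can decide whether teleportation learns anything.

**Proposition 3.3.** *For $L=3$ and $s=1$, there is a target with $k=3$ that is visible under RoPE with $\varphi_1=1$. For the same target and $R=I$, sampled teleportation has $\mathbb E|m_t|^2=p/d$ for all $t$ and all hyperparameters.*

*Proof.* Let $E$ be the event that $z_2$ is the median of $z_1,z_2,z_3$, and let $\epsilon$ be an independent uniform sign. Put

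$$y=\operatorname{sign}\prod_{i<j}(z_i-z_j)+\epsilon\mathbf 1_E.$$

The mean $\mathbb E[y\mid z]$ is antisymmetric, so its Hermite components have degree at least $3$. It correlates with the cubic above, so $k=3$.

The event $E$ is independent of symmetric functions of $z$. Hence, on a plane of angle $\varphi$, the matrix $\mathbb E[y^2\mathcal C]=\mathbb E[\mathbf 1_E\mathcal C]$ is the scalar

$$\tfrac23(\cos2\varphi-\cos\varphi)\,\mathbb E\big[z_1z_3|\Phi(z_1)-\Phi(z_3)|\big],$$

where $\Phi$ is the Gaussian distribution function. Pairing $z_3$ with $-z_3$ shows that the expectation is negative. Taking $\varphi=1$ gives visibility.

If $R=I$, randomly shuffling the tokens of each sequence does not change $\mathcal L$. After shuffling, $y$ is independent of $X$. The law of $W_t$ is therefore rotation invariant. □

### 3.2 The Drift Created by Teleportation

**Theorem 3.4** (Linearized drift). *Let $k\ge3$ and $\eta=1/(d\log^2d)$. Under sampled teleportation, for large $d$,*

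$$m_{t+1}=m_t+\eta\mathcal A_dm_t+\eta\,\mathcal R_d(m_t)+\eta e_t.\tag{4}$$

*Here $|\mathcal R_d(m)|\le C|m|^2$, and the $e_t$ are martingale differences with conditional second moments at most $C$. The linear maps $\mathcal A_d$ converge to a limit $\mathcal A$. Moreover:*

1. *Write $m=(m^Q,m^K)$, with each block vectorized. As $(\alpha,\beta)\to0$,*
$$\frac{\mathcal A}{\alpha}\longrightarrow-c\begin{pmatrix}0&\mathcal K\\ \mathcal K&0\end{pmatrix},\tag{5}$$
*where $c>0$ and $\mathcal K$ is the symmetric matrix in (11).*
2. *If the target is visible, then for all but finitely many $b$ we have $\mathcal K\ne0$ for all sufficiently large $B$.*

The proof is in Appendices A and B. The selection rule responds to the imbalance between the query and key gradients. Each sample enters this imbalance through its squared residual, so the selected step is nonlinear in the label. A Fourier representation then shows that this nonlinearity cannot miss a visible target.

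**Remark 3.5.** The spectrum of (5) is symmetric about zero. Any nonzero $\mathcal K$ thus makes $m=0$ unstable. The sign of the signal only decides whether queries and keys align with the hidden direction with equal or opposite signs.

## 4 Acceleration via Minimal Perturbation

**Theorem 4.1** (Upper bound). *In the setting of Section 2, fix $M\ge1$ and a visible target with $k\ge3$. For all but finitely many $b$ and all $B\ge B_0(b)$, there is $\alpha_0>0$ with the following property. Fix $\alpha,\beta\in(0,\alpha_0)$ and $\varepsilon>0$, and run sampled teleportation with $\eta=1/(d\log^2d)$. There are $c,C>0$ and a deterministic $T\le Cd\log^3d$ such that, for large $d$, with probability at least $1-\varepsilon$,*

$$|m_T|\ge c\qquad\text{and}\qquad (I-W_0W_0^\top)W_T=w\,m_T^\top+o(1).$$

*The exceptional biases and all constants may depend on the target, but not on $d$.*

Thus the weights acquire constant overlap with the hidden subspace, and asymptotically they acquire no other new direction. The proof is in Appendix C.

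**Theorem 4.2** (Lower bound). *In the setting of Section 2, fix a target with $k\ge3$ and any $b$, $\beta$, $B$ and $K_0$. Let $W_{t+1}=\mathrm{Opt}_{\eta_t}(W_tD_t)$, and assume that*

1. *$W\mapsto WD_t$ is a symmetry of $f$, with $\|D_t\|,\|D_t^{-1}\|\le K_0$;*
2. *$\eta_t\ge0$ and $D_t$ are chosen before batch $t$ is drawn. They may depend on $w$, on the past, and on independent randomness.*

*Then for every $\epsilon\in(0,1/2)$, uniformly over these choices,*

$$\mathbb P\Big(\max_{t\le d^{\,k-1-2k\epsilon}}|m_t|>d^{-1/2+\epsilon}\Big)\longrightarrow0.$$

The proof is in Appendix D. The theorem covers plain SGD, random teleportation, and exact maximization of the population gradient norm over a ball. It also covers the sampling rule itself when candidates are compared on an independent batch.

For $y=z_1\cdots z_L$ with $L\ge3$, the two theorems give $O(d\log^3d)$ steps against $d^{L-1-o(1)}$. With parallel copies, constant overlap can be amplified to almost perfect overlap.

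**Corollary 4.3.** *Under the hypotheses of Theorem 4.1, for each $\varepsilon>0$ there are a constant $H$ and a time $T=O(d\log^3d)$ such that the following holds for large $d$, with probability at least $1-\varepsilon$. Train $H$ independently initialized copies of the layer on the same data, each with its own loss. Let $\hat w$ be a top left singular vector of $[W_T^1,\dots,W_T^H]$. Then $|w^\top\hat w|^2\ge1-\varepsilon$.*

*If $s=1$, a polynomial in $X\hat w$, fitted on $O(1)$ further samples, is within $\varepsilon$ of $\mathbb E[y\mid X]$ in mean square.*

The entries of $X\hat w$ are linear combinations of the learned queries and keys. Compare the situation of Theorem 4.2. There, for a fresh sample, $XW_t=X(I-ww^\top)W_t+zm_t^\top$. The first term is independent of the label and the second tends to zero.

**Remark 4.4.** By (6) below, the gradient norms of all $M$ candidates follow from the single gradient $\nabla\mathcal L(W_t)$. The speedup needs no extra forward or backward pass.

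## 5 Conclusion

In the model studied here, small sampled teleportations lower the exponent of the feature-learning time from at least $k-1$ to $1$. The gain comes from selecting the symmetry on the batch used for the step. The positional encoding determines which frequencies supply the leading signal.

The results concern one layer with frozen values, Gaussian tokens, squared loss, no momentum, and teleportation at every step. Small prediction error requires the separate readout of Corollary 4.3. For $s>1$ we recover one direction of the hidden subspace, not necessarily all of it. We do not claim to explain the classification experiments of Anonymous (n.d.), which teleport only a few times.

## References

Anonymous. Accelerating Transformer training: Architectural symmetry, positional encoding, and teleportation. Manuscript under review, n.d.

M. Armenta et al. Neural teleportation. *Mathematics*, 11(2):480, 2023.

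L. Arnaboldi, Y. Dandi, F. Krzakala, L. Pesce, and L. Stephan. Repetita iuvant: Data repetition allows SGD to learn high-dimensional multi-index functions. arXiv:2405.15459, 2024.

L. Arnaboldi, B. Loureiro, L. Stephan, F. Krzakala, and L. Zdeborová. Asymptotics of SGD in sequence-single index models and single-layer attention networks. arXiv:2506.02651, 2025.

D. Barzilai and O. Shamir. Limitations of SGD for multi-index models beyond statistical queries. arXiv:2602.05704, 2026.

G. Ben Arous, R. Gheissari, and A. Jagannath. Online stochastic gradient descent on non-convex losses from high-dimensional inference. *JMLR*, 2021.

S. Chen and R. Meka. Learning polynomials in few relevant dimensions. *COLT*, 2020.

A. Damian, L. Pillaud-Vivien, J. D. Lee, and J. Bruna. Computational-statistical gaps in Gaussian single-index models. *COLT*, 2024.

Y. Dandi et al. The benefits of reusing batches for gradient descent in two-layer networks. *ICML*, 2024.

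M. L. Eaton. *Group Invariance Applications in Statistics*. IMS, 1989.

W. Gong et al. ARO: A new lens on matrix optimization for large models. arXiv:2602.09006, 2026.

N. Joshi, T. Misiakiewicz, and N. Srebro. On the complexity of learning sparse functions with statistical and gradient queries. *NeurIPS*, 2024.

J. D. Lee, K. Oko, T. Suzuki, and D. Wu. Neural network learns low-dimensional polynomials with SGD near the information-theoretic limit. *NeurIPS*, 2024.

A. Mishkin, A. Bietti, and R. M. Gower. Level set teleportation: An optimization perspective. arXiv:2403.03362, 2024.

J. Su et al. RoFormer: Enhanced transformer with rotary position embedding. *Neurocomputing*, 568, 2024.

H. V. Tran et al. Equivariant neural functional networks for transformers. *ICLR*, 2025.

V.-H. Tran et al. Functional equivalence in attention: A comprehensive study with applications to linear mode connectivity. arXiv:2606.17830, 2026.

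K. C. Tsiolis, A. Mousavi-Hosseini, and M. A. Erdogdu. From information to generative exponent: Learning rate induces phase transitions in SGD. arXiv:2510.21020, 2025.

B. Zhao, N. Dehmamy, R. Walters, and R. Yu. Symmetry teleportation for accelerated optimization. *NeurIPS*, 2022.

B. Zhao, R. M. Gower, R. Walters, and R. Yu. Improving convergence and generalization using parameter symmetries. *ICLR*, 2024.

## Table of Notation

| Symbol | Meaning |
|---|---|
| $n=hd_h$, $p=2n$, $d'=d-p$ | Dimensions |
| $\mathbf X,\mathbf Z,\mathbf z$ | The matrices $X,Z,z$ stacked over a batch ($BL$ rows) |
| $J=\kappa\nabla F$ | Scaled Jacobian, with values in $\mathbb R^{L\times p}$ |
| $Y$ | The matrices $r_aJ(Z_a)$ stacked over a batch |
| $G=\mathbf X^\top Y$ | The gradient $\nabla\mathcal L(W)$ |
| $\Pi_{\mathfrak p}$ | Orthogonal projection onto $\mathfrak p$ |
| $c,C$ | Positive constants independent of $d$, varying between lines |

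## A The Mean of One Step

### A.1 The Jacobian and the Update

The function $F$ is even and bounded, $J$ is odd, and $|J(Z)|\le C|Z|$ uniformly in $\beta$. Put

$$u=L^{-1/2}\sum_iR^{-i}\mathbf q_i,\qquad v=L^{-1/2}\sum_iR^{-i}\mathbf k_i.$$

These are independent standard Gaussian vectors. As $\beta\to0$, (1) gives $F\to0$ and $J\to J_0=\nabla\langle u,v\rangle$. Row $i$ of $J_0$ is $L^{-1/2}(R^iv,\,R^iu)$. For fixed $\beta$, we have $J(Z)=J_0(Z)+O(|Z|^3)$ near $Z=0$.

Let $W^\top W=I$, and let $D$ be a symmetry. Differentiating $\mathcal L(WD)=\mathcal L(W)$ gives

$$\nabla\mathcal L(WD)=GD^{-\top},\qquad|\nabla\mathcal L(WD)|^2=\operatorname{tr}(PG^\top G),\qquad P=(DD^\top)^{-1}.\tag{6}$$

Define

$$U=(I-WW^\top)GP,\qquad S=(I+\eta^2U^\top U)^{-1},\qquad N=D(D^\top S^{-1}D)^{-1/2}.$$

Before normalization the new point is $(W-\eta U)D$. The new weights and overlap are therefore

$$W'=(W-\eta U)N,\qquad m'=N^\top(m-\eta\gamma),\qquad\gamma=U^\top w=PY^\top(\mathbf z-\mathbf Zm).\tag{7}$$

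Note that $NN^\top=S$, so $\|N\|\le1$. If $D=D_\xi$, then $P=P_\xi=\mathrm{diag}(e^\xi,e^{-\xi})$. In that case $\|N-I\|\le C\eta^2\|U\|^2$, because the inverse square root is Lipschitz on matrices bounded below by $e^{-\alpha}I$.

Let $\bar P(\Gamma)$ be the mean of the selected $P$ when $G^\top G=\Gamma$. The selection is unchanged by rescaling $\Gamma$. For $\Gamma\ne0$, the score $\xi\mapsto\operatorname{tr}(P_\xi\Gamma)$ is analytic, and it is nonconstant along multiples of $I$. Ties thus have probability zero. The selected candidate is almost surely locally constant at each $\Gamma\neq0$.

### A.2 Proof of Expansion (4)

The selection is discontinuous and the target need not be smooth. We therefore move the dependence on $m$ into a smooth density.

**Step 1 (A representation of the batch).** Write the rows of $\mathbf X(I-WW^\top)$ in an orthonormal basis of the complement of $W$. This gives a $BL\times d'$ standard Gaussian matrix $\mathbf X_\perp$, independent of $\mathbf Z$. Put $\Omega=\mathbf X_\perp\mathbf X_\perp^\top/d'$. The polar decomposition of $\mathbf X_\perp$ gives

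$$\mathbf z=\mathbf Zm+\Omega^{1/2}\tau(I-m^\top m)^{1/2}.$$

Here $\tau/\sqrt{d'}$ is a $BL\times s$ block of a Haar orthogonal matrix, independent of $(\mathbf Z,\Omega)$. For large $d$, $\tau$ has density (Eaton, 1989, Chapter 7)

$$\rho_d(\tau)\propto\det(I-\tau^\top\tau/d')^{(d'-BL-s-1)/2}\,\mathbf 1\{\|\tau\|^2<d'\}.$$

This density and its first two derivatives converge pointwise to those of the standard Gaussian density. They are bounded by $Ce^{-|\tau|^2/4}$, since $\det(I-A)\le e^{-\operatorname{tr}A}$ for $0\preceq A\preceq I$.

Let $\pi_m(\mathbf z)$ be the resulting density of $\mathbf z$ given $(\mathbf Z,\Omega)$. For $|m|\le1/2$, it and its first two derivatives in $m$ are bounded by

$$\mathrm{poly}\big(|\mathbf z|,|\mathbf Z|,\|\Omega\|,\|\Omega^{-1}\|\big)\exp\Big(-\frac{(|\mathbf z|-|\mathbf Z|)_+^2}{4\|\Omega\|}\Big).\tag{8}$$

Every fixed moment of $\|\Omega\|$ and $\|\Omega^{-1}\|$ is bounded for large $d$, as $\Omega$ is a normalized Wishart matrix of fixed size.

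**Step 2 (Smoothness).** By (7),

$$\frac{m'-m}\eta=\Psi_0m-\Psi_1(\mathbf z-\mathbf Zm),\qquad\Psi_0=\frac{(N-I)^\top}\eta,\quad\Psi_1=N^\top PY^\top.$$

We have $G^\top G=Y^\top(\mathbf Z\mathbf Z^\top+d'\Omega)Y$ and $U^\top U=d'PY^\top\Omega YP$. Hence $\Psi_0$ and $\Psi_1$ are functions of $\mathbf Z$, $\Omega$, the labels and the candidates, with no explicit dependence on $m$. They satisfy

$$|\Psi_0|\le C\eta d\,\|\Omega\||Y|^2,\qquad|\Psi_1|\le C|Y|.$$

So $(m'-m)/\eta$ has bounded second moment for all $m$. Its mean $V_d(m)$ is an integral against $\pi_m(\mathbf z)\,d\mathbf z$, with the labels drawn from the fixed target. By (8) and the growth assumption, we may differentiate twice under the integral. The second derivatives are bounded on $|m|\le1/2$, uniformly in $d$.

At $m=0$, $\mathbf Z$ is independent of $\mathbf z$, $\Omega$ and the labels. The map $\mathbf Z\mapsto-\mathbf Z$ reverses $Y$ and preserves $P$ and $N$. Thus $V_d(0)=0$. With $\mathcal A_d=V_d'(0)$, we obtain $|V_d(m)-\mathcal A_dm|\le C|m|^2$ for $|m|\le1/2$. Boundedness of $V_d$ extends this to all $m$.

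**Step 3 (The limit).** Couple the dimensions so that $\Omega\to I$ almost surely. Then $\Psi_0\to0$, $N\to I$, and $G^\top G/d'\to Y^\top Y$. The derivative of $\pi$ at $0$ in direction $m$ tends to $\langle\mathbf z,\mathbf Zm\rangle$ times the Gaussian density. Bound (8) gives dominated convergence in $\mathbf z$ and uniform integrability in $(\mathbf Z,\Omega)$. Hence $\mathcal A_d\to\mathcal A$, where

$$\mathcal Am=\mathbb E\big[\bar P(Y^\top Y)\,Y^\top\big(\mathbf Zm-\mathbf z\langle\mathbf z,\mathbf Zm\rangle\big)\big]$$

and $\mathbf Z$ is independent of $\mathbf z$ and the labels. This proves (4). □

Terms involving two different samples vanish, since reversing a single $Z_a$ preserves $Y^\top Y$. Let $Z,z,r$ refer to the first sample, and let $z^{(l)}$ be column $l$ of $z$. The block of $\mathcal A$ that maps column $l'$ of $m$ to column $l$ is then

$$\mathcal A^{ll'}=-B\,\mathbb E\big[r\,\bar P(Y^\top Y)\,J(Z)^\top\mathcal H^{ll'}Z\big],\qquad\mathcal H^{ll'}=z^{(l)}z^{(l')\top}-\delta_{ll'}I_L.\tag{9}$$

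## B The Instability at Zero Overlap

### B.1 Proof of Theorem 3.4, Part 1

**Step 1 (Plain SGD contributes nothing).** We have $\mathbb E\mathcal H^{ll'}=0$. Since $k\ge3$, also $\mathbb E[y\mathcal H^{ll'}]=0$. As $r=b+F(Z)-y$, we may replace $\bar P$ by $\bar P-I$ in (9).

**Step 2 (The selection for a small radius).** In the limit $\beta\to0$, $r_a=b-y_a$ and $J=J_0$. Put

$$A_a=\Pi_{\mathfrak p}(v_av_a^\top-u_au_a^\top),\qquad\mu=\sum_{a=1}^Br_a^2A_a,\qquad\hat\mu=\mu/|\mu|,$$

with $\hat\mu=0$ if $\mu=0$. Write $\xi_i=\alpha\omega_i$. Elements of $\mathfrak p$ commute with $R$, so as $(\alpha,\beta)\to0$,

$$\alpha^{-1}\operatorname{tr}\big((P_{\xi_i}-I)Y^\top Y\big)\to\langle\omega_i,\mu\rangle.$$

Almost surely $\mu\ne0$ on $\{r_1\ne0\}$. On this event the limiting rule selects the $\omega_i$ with the largest $\langle\omega_i,\hat\mu\rangle$ if a majority of these numbers are positive. Otherwise it selects $0$. By orthogonal invariance of the ball, the mean selection is $c_M\hat\mu$ for a constant $c_M>0$. The quotient $(\bar P-I)/\alpha$ is bounded, so dominated convergence gives

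$$\mathcal A^{ll'}/\alpha\to-Bc_M\,\mathbb E\big[r\,\mathrm{diag}(\hat\mu,-\hat\mu)\,J_0(Z)^\top\mathcal H^{ll'}Z\big].\tag{10}$$

**Step 3 (The four blocks).** Condition on $\mathbf z$ and the labels. The matrix $\hat\mu$ depends on $Z$ only through $(u,v)$. Moreover,

$$\mathbb E[\mathbf q_j\mid u,v]=L^{-1/2}R^ju,\qquad\mathbb E[\mathbf k_j\mid u,v]=L^{-1/2}R^jv.$$

Since $\hat\mu$ commutes with $R$, the conditional mean of $\mathrm{diag}(\hat\mu,-\hat\mu)J_0^\top\mathcal H^{ll'}Z$ is

$$\frac1L\sum_{i,j}\mathcal H^{ll'}_{ij}\begin{pmatrix}R^i\,\mathbb E[\hat\mu vu^\top]R^{-j}&R^i\,\mathbb E[\hat\mu vv^\top]R^{-j}\\-R^i\,\mathbb E[\hat\mu uu^\top]R^{-j}&-R^i\,\mathbb E[\hat\mu uv^\top]R^{-j}\end{pmatrix}.$$

The diagonal blocks vanish, by the symmetry $u\mapsto-u$.

Consider the signed permutation matrices that respect the partitions into planes and heads. They preserve $\mathfrak p$ under conjugation, and only scalars commute with all of them. Applying them to all $u_a,v_a$ shows that $\mathbb E[\hat\mu vv^\top]=\theta I$ for a scalar $\theta$.

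Exchanging $u_a$ and $v_a$ for all $a$ reverses $\hat\mu$. Hence $\mathbb E[\hat\mu uu^\top]=-\theta I$, and taking traces gives $2n\theta=\mathbb E\langle\hat\mu,A_1\rangle$.

Both off-diagonal blocks therefore equal $\theta$ times block $(l,l')$ of $\mathcal C(z)$. This proves (5) with $c=Bc_M/(2n)$ and

$$\mathcal K=\mathbb E\big[r_1\langle\hat\mu,A_1\rangle\,\mathcal C(z)\big].\tag{11}$$

□

### B.2 Proof of Theorem 3.4, Part 2

**Step 1 (The bias).** Suppose $\mathbb E[y^l\mathcal C]\ne0$, and take $4j-1\ge l$. Then $b\mapsto\mathbb E[(b-y)^{4j-1}\mathcal C]$ is a nonzero matrix polynomial. Exclude its finitely many zeros. For any remaining $b$, put $r=b-y$, and now let $j\ge1$ be least with

$$\mathcal K_*=\mathbb E[r^{4j-1}\mathcal C]\ne0.$$

**Step 2 (A Fourier representation).** Let $\omega$ be uniform on the unit sphere of $\mathfrak p$. Then $\hat\mu=c\,\mathbb E_\omega[\omega\operatorname{sign}\langle\omega,\mu\rangle]$ with $c>0$. If $\omega$ has eigenvalues $\lambda_i$, the variable $\langle\omega,A_1\rangle=v^\top\omega v-u^\top\omega u$ is symmetric and has characteristic function

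$$\chi_\omega(t)=\prod_{i=1}^n(1+4t^2\lambda_i^2)^{-1/2}.$$

Given the labels, independence of the $A_a$ yields

$$\mathbb E\big[\langle\omega,A_1\rangle\sin(t\langle\omega,\mu\rangle)\big]=-\chi_\omega'(tr_1^2)\prod_{a\ge2}\chi_\omega(tr_a^2).$$

Now use $\operatorname{sign}x=\frac2\pi\int_0^\infty\sin(tx)\,dt/t$, whose partial integrals are uniformly bounded. We obtain

$$\mathcal K=c\,\mathbb E_\omega\int_0^\infty\bar\chi_\omega(t)^{B-1}\Lambda_\omega(t)\,\frac{dt}t,\tag{12}$$

where

$$\bar\chi_\omega(t)=\mathbb E\chi_\omega(tr^2),\qquad\Lambda_\omega(t)=-\mathbb E[r\,\chi_\omega'(tr^2)\,\mathcal C].$$

Neither function depends on $B$. We have $|\chi_\omega'(t)|\le4t$ and $\int_0^\infty|\chi_\omega'|=1$. Scale invariance of $dt/t$ thus gives $\int_0^\infty|\Lambda_\omega|\,dt/t\le5\,\mathbb E|r\mathcal C|$.

**Step 3 (Large batches).** Put $a_i(\omega)=\mathbb E\langle\omega,A_1\rangle^{2i}/(2i)!$. For each $i$, this is bounded above and away from zero, uniformly in $\omega$. Taylor's theorem and the minimality of $j$ give

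$$\Lambda_\omega(t)=(-1)^{j+1}2j\,a_j(\omega)\,t^{2j-1}\mathcal K_*+O(t^{2j+1}).$$

So there is $t_0>0$ with $(-1)^{j+1}\langle\mathcal K_*,\Lambda_\omega(t)\rangle\ge ct^{2j-1}$ for all $t\le t_0$ and all $\omega$.

The function $\bar\chi_\omega$ is positive and decreasing, and $\mathbb P(r\ne0)>0$. By compactness, $q_0=\max_\omega\bar\chi_\omega(t_0)<1$. Choose $q_1\in(q_0,1)$, and then $t_1\in(0,t_0)$ such that $\bar\chi_\omega\ge q_1$ on $[0,t_1]$ for all $\omega$. Splitting (12) at $t_1$ and $t_0$ gives

$$(-1)^{j+1}\langle\mathcal K_*,\mathcal K\rangle\ge cq_1^{B-1}-Cq_0^{B-1},$$

with constants independent of $B$. This is positive for all large $B$. □

## C Proofs of Theorem 4.1 and Corollary 4.3

Choose $b$ and $B$ so that $\mathcal K\ne0$. The matrix in (5) then has a positive eigenvalue. By continuity of eigenvalues, for small $\alpha$ and $\beta$ the largest real part $\lambda$ of an eigenvalue of $\mathcal A$ is positive. Fix such $\alpha$ and $\beta$.

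Put $\mathcal E=I+\eta\mathcal A_d$ and $a_t=\|\mathcal E^t\|$. For a small constant $\delta>0$, let $T$ be the first time with $a_T\ge\delta\sqrt d$. In this appendix, $C$ is independent of $\delta$.

**Lemma C.1.** *We have $T\le Cd\log^3d$. Condition on any $W_0$ with $\sqrt d\,|m_0|\le\delta^{-1/4}$. If $\delta$ is small enough, then with probability $1-o(1)$, uniformly in $W_0$,*

$$|m_T-\mathcal E^Tm_0|\le C\delta^{3/2},\qquad(I-W_0W_0^\top)W_T=wm_T^\top+o(1).$$

*Proof.* **Step 1 (Linear growth).** For large $d$ and $j\le t$, we claim

$$a_t\le Ce^{5\lambda\eta t/4},\qquad a_j\le Ce^{-3\lambda\eta(t-j)/4}a_t.\tag{13}$$

Choose $\lambda'\in[3\lambda/4,\lambda)$ that is not the real part of an eigenvalue of $\mathcal A$. Let $\Pi_+$ and $\Pi_-$ be the spectral projections of $\mathcal A_d$ for real parts above and below $\lambda'$. Cauchy's formula on fixed contours around the spectrum of $\mathcal A$ gives the first bound in (13). It also gives

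$$\|\mathcal E^{-t}\Pi_+\|\le Ce^{-\lambda'\eta t},\qquad\|\mathcal E^t\Pi_-\|\le Ce^{\lambda'\eta t}.$$

Thus $\|\mathcal E^j\Pi_+\|\le Ce^{-\lambda'\eta(t-j)}a_t$. Taking $j=0$ shows that $a_t\ge ce^{\lambda'\eta t}$. Hence $\|\mathcal E^j\Pi_-\|$ obeys the same bound, and (13) follows.

In particular, $T\le C\eta^{-1}\log d$. Also $a_T\le2\delta\sqrt d$, since $\|\mathcal E\|\le2$.

**Step 2 (The noise).** By (4), $m_t=\mathcal E^tm_0+\nu_t+\Delta_t$, where

$$\nu_t=\eta\sum_{j<t}\mathcal E^{t-1-j}e_j,\qquad\Delta_t=\eta\sum_{j<t}\mathcal E^{t-1-j}\mathcal R_d(m_j).$$

Orthogonality of martingale differences and (13) give $\mathbb E|\nu_t|^2\le C\eta a_t^2$. Put $\zeta_j=e^{5\lambda\eta(T-j)/4}$. Since $5/4<3/2$, (13) also gives

$$\eta\sum_{j\le T}\zeta_ja_j^2\le Ca_T^2,\qquad\eta\sum_{j\le T}a_j\le Ca_T.\tag{14}$$

As $\eta a_T^2\to0$, both $\eta\sum_j\zeta_j|\nu_j|^2$ and $\eta\sum_j|\nu_j|$ tend to zero in mean.

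Next, $\nu_t=\eta\sum_{j<t}e_j+\eta\mathcal A_d\sum_{j<t}\nu_j$. Doob's inequality and $\eta^2T\to0$ imply that $\max_{t\le T}|\nu_t|\to0$ in probability.

**Step 3 (The nonlinear term).** We have $a_T|m_0|\le2\delta^{3/4}$. Put $x_t=\zeta_t|\Delta_t|$. By (13), (14) and Step 2, with probability $1-o(1)$, for all $t\le T$,

$$x_t\le C\eta\sum_{j<t}\zeta_j\big(a_j^2|m_0|^2+|\nu_j|^2+|\Delta_j|^2\big)\le C_1\delta^{3/2}+C_2\max_{j<t}x_j^2.$$

Here we used $\eta\sum_j\zeta_j^{-1}\le C$. If $4C_1C_2\delta^{3/2}\le1$, induction from $x_0=0$ gives $x_t\le2C_1\delta^{3/2}$. This proves the first estimate of the lemma. For small $\delta$, it also shows that with probability $1-o(1)$,

$$\max_{t\le T}|m_t|+\eta\sum_{t\le T}|m_t|\le C\delta^{3/4}\le\tfrac12.\tag{15}$$

**Step 4 (The other directions).** Let $\Pi_0$ project onto the orthogonal complement of the columns of $W_0$ and $w$. Put $o_t=|\Pi_0W_t|^2$, so $o_0=0$.

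Given $W_t$, the law of $U$ is invariant under orthogonal maps that fix $W_t$ and $w$. Also $W_t^\top U=0$. For $|m_t|\le1/2$ it follows that

$$\mathbb EU=(w-W_tm_t)(I-m_t^\top m_t)^{-1}\mathbb E\gamma^\top.$$

Hence $|\Pi_0\mathbb EU|\le C|m_t|\,|\Pi_0W_t|$. Using (7), $\|N\|\le1$ and $\mathbb E|U|^2\le Cd$, we get

$$\mathbb E[o_{t+1}\mid W_t]\le(1+C\eta|m_t|)\,o_t+C\eta^2d.$$

Stop the process $o_t\exp(-C\eta\sum_{j<t}|m_j|)$ when $|m_t|$ first exceeds $1/2$. Its mean at time $T$ is at most $C\eta^2dT=O(1/\log d)$. By (15), $o_T\to0$ in probability.

Finally, $I-W_0W_0^\top=\Pi_0+ww^\top+o(1)$ in operator norm, because $m_0\to0$. This gives the second estimate. □

**Proof of Theorem 4.1.** Let $\psi_d$ be a unit top right singular vector of the $T$-th power $\mathcal E^T$. Put $\vartheta=\sqrt d\,\langle m_0,\psi_d\rangle$. Then $|\mathcal E^Tm_0|\ge\delta|\vartheta|$.

The matrix $\sqrt d\,m_0$ converges in law to a standard Gaussian matrix, so $\vartheta$ converges to a standard Gaussian. With probability at least $1-C\delta^{1/4}-o(1)$, we have both $|\vartheta|\ge\delta^{1/4}$ and $\sqrt d\,|m_0|\le\delta^{-1/4}$. Lemma C.1 then gives

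$$|m_T|\ge\delta^{5/4}-C\delta^{3/2}\ge\delta^{5/4}/2,$$

together with the formula for $W_T$. Choose $\delta$ small in terms of $\varepsilon$. □

**Proof of Corollary 4.3.** Take $H=\lceil\delta^{-3}\rceil$. Let first $d\to\infty$ and then $\delta\to0$. By Gaussian tail bounds, all copies satisfy the hypothesis of Lemma C.1 with probability tending to one. The limiting probability of $|\vartheta|\ge1/2$ exceeds $0.6$, so with probability tending to one at least half of the copies satisfy this too. A union bound applies the lemma to all copies, although they share data.

Let $\mathbf W=[W_T^1,\dots,W_T^H]$. On the resulting event,

$$\|\mathbf W\|^2\ge\frac{|\mathbf W^\top w|^2}s\ge\frac H{2s}\Big(\frac\delta4\Big)^2\ge\frac1{32s\delta}.$$

Lemma C.1 also gives

$$(I-ww^\top)\mathbf W=[W_0^1,\dots,W_0^H]\,\mathrm{diag}\big(W_0^{i\top}W_T^i\big)+o(1).$$

The independent initial frames are asymptotically orthogonal, so this matrix has norm at most $1+o(1)$. Therefore $|(I-ww^\top)\hat w|^2\le32s\delta+o(1)$, which proves the first claim.

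Now let $s=1$. Choose a polynomial $g$ with $\mathbb E(\mathbb E[y\mid z]-g(z))^2\le\varepsilon/8$. For the appropriate sign, $\mathbb E(g(\pm X\hat w)-g(z))^2\le C_g\delta$. So for small $\delta$, the best polynomial in $X\hat w$ of degree at most $\deg g$ has error at most $\varepsilon/2$.

For fresh samples, $X\hat w$ is standard Gaussian. Estimating the finitely many Hermite coefficients by averages over $n'$ samples adds an expected error $O(1/n')$, uniformly in $d$. Markov's inequality finishes the proof. □

## D Proof of Theorem 4.2

Normalization pulls the overlap toward zero at a rate quadratic in the step size, while the signal is linear in the step size. We optimize this trade-off at every step.

Condition on the past and on $\eta_t=\eta$ and $D_t=D$. Assume $|m|\le\varrho:=d^{-1/2+\epsilon}$, and put $\sigma=\min(1,\eta\sqrt d)$. We write $O_*(A)$ for a random variable whose $L^q$ norm is at most $C_qA$ for every $q$. All constants are uniform in $\eta$ and $D$. By (7),

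$$|m'|^2=|m|^2-x+\Xi,\qquad x=\langle m,(I-S)m\rangle\in[0,|m|^2],$$

$$\Xi=-2\eta\langle m,S\gamma\rangle+\eta^2|N^\top\gamma|^2.$$

**Step 1 (Sizes).** We have $\|U\|=O_*(\sqrt d)$ and $|\gamma|=O_*(1)$. Thus $\|I-S\|=O_*(\sigma^2)$ and $x=O_*(\sigma^2|m|^2)$.

Also $\eta N^\top\gamma=(\eta UN)^\top w$ and $\|\eta UN\|\le1$. The columns of $U$ lie in the row space of $\mathbf X(I-WW^\top)$. This is a uniformly random $BL$-dimensional subspace of a $d'$-dimensional space. So $\eta|N^\top\gamma|$ is both $O_*(d^{-1/2})$ and $O_*(\eta)$. Hence

$$\eta|N^\top\gamma|=O_*(\sigma/\sqrt d),\qquad\Xi=O_*\big(\sigma|m|/\sqrt d+\sigma^2/d\big).\tag{16}$$

**Step 2 (The signal).** For orthonormal $W$, the population loss equals a constant minus $\kappa B\,\ell(m)$, where $\ell(m)=\operatorname{Cov}(F(Z),y)$. The function $\ell$ is smooth near $0$, because the joint Gaussian density of $(Z,z)$ is.

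By Mehler's formula, conditioning on $Z$ contracts the degree-$j$ Hermite component of a function of $z$ by a factor at most $\|m\|^j$. So $\ell(m)=O(|m|^k)$, and smoothness gives $\nabla\ell(m)=O(|m|^{k-1})$.

Since $P$ is fixed before the batch is drawn, it can be taken out of the expectation:

$$\mathbb E\gamma=-\kappa B\,P\,\nabla\ell(m)(I-m^\top m)=O(|m|^{k-1}).$$

If $\eta\sqrt d<1$, write $S\gamma=\gamma-(I-S)\gamma$ and use Step 1. If $\eta\sqrt d\ge1$, use (16) directly. In both cases,

$$\mathbb E\Xi\le C\sigma|m|^k/\sqrt d+C\sigma^2\big(|m|/\sqrt d+1/d\big).\tag{17}$$

**Step 3 (The restoring term).** We claim that

$$\mathbb Ex\ge c\sigma^2|m|^2.\tag{18}$$

We have $x\ge\eta^2|Um|^2/(1+\eta^2\|U\|^2)$ and

$$|Um|^2\ge d'\lambda_{\min}(\Omega)\,r_1^2\,|J(Z_1)Pm|^2.$$

Let $\psi\in\mathbb R^{p\times s}$ have norm one. The linear map $Z\mapsto J_0(Z)\psi$ is nonzero, so $J(Z)\psi\ne0$ on a nonempty open set. At overlap zero, $y_1$ is nonconstant and independent of $Z_1$. Hence $\mathbb P(r_1J(Z_1)\psi\ne0)>0$.

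By compactness, $\mathbb P(|r_1J(Z_1)\psi|>c)\ge c$ for all unit $\psi$. The law of $(Z_1,y_1)$ is continuous in total variation at overlap zero. The same bound therefore holds, with a smaller $c$, for $|m|\le\varrho$ and large $d$.

Thus with probability at least $c$, both $|Um|^2\ge cd|m|^2$ and $\|U\|^2\le Cd$. This proves (18).

**Step 4 (A potential).** Fix an integer $q\ge2$ and put $a=|m|^2$. Since $0\le x\le a$,

$$(a-x+\Xi)^q\le a^q-a^{q-1}x+qa^{q-1}\Xi+C\big(a^{q-2}x|\Xi|+a^{q-2}\Xi^2+|\Xi|^q\big).$$

Suppose $|m|\ge A_0/\sqrt d$ for a large constant $A_0$. Then $\Xi=O_*(\sigma a/A_0)$. By Step 1, the last bracket has mean at most $C\sigma^2a^q/A_0$. The second term of (17) contributes at most the same amount. For large $A_0$, (18) absorbs both, and

$$\mathbb E|m'|^{2q}-|m|^{2q}\le a^{q-1}\Big(-c\sigma^2a+\frac{C\sigma|m|^k}{\sqrt d}\Big)\le\frac{C|m|^{2q+2k-4}}d.$$

The last inequality maximizes over $\sigma$, so it holds for every learning rate.

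If instead $|m|<A_0/\sqrt d$, then $|m'|\le|m|+\eta|N^\top\gamma|$ and (16) give $\mathbb E|m'|^{2q}\le Cd^{-q}$.

**Step 5 (Conclusion).** Stop at the first time $t_*$ with $|m_t|>\varrho$. Since $\mathbb E|m_0|^{2q}\le Cd^{-q}$, summing the increments gives

$$\varrho^{2q}\,\mathbb P(t_*\le T)\le C(1+T)d^{-q}+CT\varrho^{2q+2k-4}/d.$$

For $T=\lfloor d^{\,k-1-2k\epsilon}\rfloor$, this reads

$$\mathbb P(t_*\le T)\le C(1+T)d^{-2q\epsilon}+Cd^{-4\epsilon}.$$

Taking $q>k/(2\epsilon)$ completes the proof. □
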